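\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\II}{\mathbb I}
\newcommand{\e}{\mathbf e}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{(\mathbf H)}
\newcommand{\ThH}{\Delta_{\mathrm H}}
\newcommand{\ThR}{\Delta_{\mathrm{rec}}}
\newcommand{\Lo}{\Lambda_{\mathrm o}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
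\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Restricted Isometry Thresholds of Constrained Matching Pursuit on Convex, Coordinate Projection Admissible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained matching pursuit, introduced by Shen and Mousavi, extends orthogonal matching pursuit to sparse vectors in a constraint set. Their uniform recovery theorem on convex, coordinate projection (CP) admissible sets has hypotheses that no matrix satisfies on a simplex or an $\ell_1$-ball. This paper associates with each irreducible, closed, convex and CP admissible set a geometric constant $\Lambda\in[K,\infty]$, which takes over the role of the sparsity level $K$. We show that the conclusion of their theorem holds for every matrix with unit columns and restricted isometry constant $\delta_{K+1}<1/\sqrt{\Lambda+1}$, and that on no set can this bound be raised above $1/\sqrt{\Lambda-1}$. On boxes, simplices, $\ell_1$-balls and all polymatroids, we find the recovery threshold exactly; it equals $1/\sqrt K$ for $K\ge4$. We also give a necessary and sufficient condition on a set for its recovery threshold to be positive. The threshold is positive on every CP admissible polyhedron, can be of order $1/K$ under $0$--$1$ packing constraints, and is zero on $\ell_p$-balls with $1<p<\infty$.
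\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}

Recovering a sparse vector from linear measurements is a basic problem of compressed sensing \cite{FR}. Matching pursuit \cite{MZ} and orthogonal matching pursuit (OMP) \cite{PRK} approach it by building the support one index at a time.

Without constraints, the recovery of all $K$-sparse vectors in $K$ steps is well understood in terms of the restricted isometry constant $\delta_{K+1}$. For the OMP, the sufficient bound $1/(3\sqrt K)$ of Davenport and Wakin \cite{DW} was raised to $1/(\sqrt K+1)$ in \cite{MS}. Mo \cite{Mo} then obtained $1/\sqrt{K+1}$, which is sharp when the columns are not normalized; see \cite{WZWTM} for noisy measurements. For unit columns, Kim, Wang and Shim \cite{KWS} proved that the sharp bound for orthogonal least squares is
\begin{equation}\label{eqn:CK}
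 C_K:=\frac{4}{K+4}\quad (K=2,3),\qquad\qquad C_K:=\frac1{\sqrt K}\quad (K\ge4),
\end{equation}
and their estimates apply to the OMP as well.

Less is known in the presence of constraints. On the nonnegative orthant, coherence based guarantees are given in \cite{BEZ,NSID}. For a general constraint set, Shen and Mousavi \cite{SM} proposed constrained matching pursuit and identified the class of coordinate projection (CP) admissible sets. Their uniform recovery theorem \cite[Theorem 6.1]{SM} establishes a property called condition $\HH$, which implies exact support recovery. On cones, the theorem yields the bound $\delta_{K+1}<1/(\sqrt K+1)$. On other sets it has two limitations. It requires that no sparse feasible point be blocked along a new coordinate, which excludes simplices and $\ell_1$-balls. It also contains a matrix dependent loss factor, whose infimum can be zero even on a box.

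In this paper we remove both limitations and show that the resulting bound is nearly optimal on every individual set. We define the \emph{effective sparsity} $\Lambda$ of a convex, CP admissible set, a quantity that involves no measurement matrix. Our main result, Theorem~\ref{thm:main}, states that the largest bound $\ThH$ on $\delta_{K+1}$ that guarantees condition $\HH$ satisfies
\[
 \frac1{\sqrt{\Lambda+1}}\ \le\ \ThH\ \le\ \frac1{\sqrt{\Lambda-1}}.
\]
A second sufficient condition is expressed in the set dependent constants of \cite{SM}; on boxes it is their condition with the loss factor deleted. We then prove that the unconstrained bound $C_K$ is the exact recovery threshold on every box and every polymatroid. These include the nonnegative orthant, simplices, and budget constraints with position limits, and the result extends to signed versions such as $\ell_1$-balls. Finally, since condition $\HH$ is only sufficient for recovery, we characterize the sets on which a small restricted isometry constant guarantees recovery itself.

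Section~\ref{sect:prelim} recalls the algorithm and proves a basic estimate. Section~\ref{sect:Lambda} introduces the effective sparsity, and Section~\ref{sect:main} proves the main result. Exact thresholds are derived in Section~\ref{sect:exact}. Section~\ref{sect:rec} contains the characterization and several examples, and Section~\ref{sect:conclusion} concludes.

{\it Notation}. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $A_{\bullet j}$ for the $j$th column of $A$, and $\e_j$ for the $j$th coordinate vector. For an index set $\Jcal$, $x_\Jcal$ is the subvector of $x$ on $\Jcal$, and $\pi_\Jcal x\in\R^N$ is obtained from $x$ by setting the entries outside $\Jcal$ to zero. The symbol $\subset$ denotes proper inclusion. The set of vectors with at most $K$ nonzero entries is $\Sigma_K$. The constant $\delta_{K+1}=\delta_{K+1}(A)$ is the smallest $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ on $\Sigma_{K+1}$. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

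%----------------------------------------------------------------------
\section{Constrained Matching Pursuit: Setting and Basic Estimates}\label{sect:prelim}

Following \cite{SM}, a set $\Pcal\subseteq\R^N$ is \emph{CP admissible} if $\pi_\Jcal\Pcal\subseteq\Pcal$ for every $\Jcal$, and \emph{irreducible} if no coordinate vanishes identically on $\Pcal$. The following assumptions are in force throughout:
\begin{itemize}
 \item[\bf A.1] $2\le K<N$, and $\Pcal\subseteq\R^N$ is irreducible, closed, convex and CP admissible;
 \item[\bf A.2] every measurement matrix $A\in\R^{m\times N}$ has unit columns, where $m$ is arbitrary.
\end{itemize}
Since $\Pcal$ contains the convex hull of all coordinate projections of each of its points,
\begin{equation}\label{eqn:shrink}
 \big[\,x\in\Pcal\ \text{ and each $x'_j$ lies between $0$ and $x_j$}\,\big]\ \Longrightarrow\ x'\in\Pcal.
\end{equation}
By irreducibility, $\Pcal$ contains a nonzero multiple of each $\e_j$. Averaging these points and using (\ref{eqn:shrink}), we obtain $\eps_0>0$ and signs $\sigma_j\in\{\pm1\}$ such that
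\begin{equation}\label{eqn:cube}
 \eps_0\,(\sigma_1\e_1+\cdots+\sigma_{K+1}\e_{K+1})\in\Pcal.
\end{equation}

For $v\in\Pcal$, the set $\II_j(v):=\{r\in\R \mid v+r\e_j\in\Pcal\}$ is a closed interval containing $0$. Define
\begin{equation}\label{eqn:phi}
 \phi_j(s;v):=\max_{r\in\II_j(v)}(2rs-r^2)=s^2-\dist\big(s,\II_j(v)\big)^2,\qquad s\in\R.
\end{equation}
We write $\phi_j(s)$ when $v$ is clear. If $y=Au$ and $t:=A^TA(u-v)$, then
\[
 \min_{r\in\II_j(v)}\|y-A(v+r\e_j)\|^2=\|y-Av\|^2-\phi_j(t_j;v),
\]
and we call $\phi_j(t_j;v)$ the \emph{gain} of the index $j$ at $v$.

Constrained matching pursuit \cite[Algorithm 1]{SM} starts from $v=0$ and $\Jcal=\emptyset$. In each step it adds to $\Jcal$ an index of largest gain, and then replaces $v$ by a solution of
\begin{equation}\label{eqn:LS}
 \min\ \|y-Aw\|^2\quad\text{subject to}\quad w\in\Pcal,\quad\supp(w)\subseteq\Jcal.
\end{equation}
The \emph{exact support recovery} of $u$ means that every run with $y=Au$ reaches $\Jcal=\supp(u)$, however ties are broken. The \emph{exact vector recovery} requires in addition that $u$ be the unique solution of (\ref{eqn:LS}) at that point. The additional requirement is automatic if $u\in\Sigma_K$ and $\delta_{K+1}<1$.

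We call $(u,\Jcal,v)$ a \emph{state} if $0\ne u\in\Sigma_K\cap\Pcal$, $\Jcal\subset\supp(u)$, and $v$ solves (\ref{eqn:LS}) with $y=Au$. For a state we always write
\[
 \Tcal:=\supp(u)\setminus\Jcal,\qquad h:=u-v,\qquad t:=A^TAh.
\]
In this notation, the condition of Shen and Mousavi reads
\[
 \HH:\qquad \max_{j\in\Tcal}\phi_j(t_j;v)\ >\ \max_{i\notin\supp(u)}\phi_i(t_i;v)\quad\text{for every state }(u,\Jcal,v).
\]
It implies the exact support recovery of each $u\in\Sigma_K\cap\Pcal$ in $|\supp(u)|$ steps \cite[Theorem 3.1 and Proposition 3.2]{SM}.

\begin{definition}
The threshold $\ThH=\ThH(K,\Pcal)$ is the largest $d\in[0,1]$ such that every $A$ with $\delta_{K+1}(A)<d$ satisfies condition $\HH$. The threshold $\ThR=\ThR(K,\Pcal)$ is the largest $d\in[0,1]$ such that every $A$ with $\delta_{K+1}(A)<d$ achieves the exact vector recovery of all $u\in\Sigma_K\cap\Pcal$.
\end{definition}

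Thus $\ThH\le\ThR$. Two elementary lemmas will be used repeatedly.

\begin{lemma}\label{lem:phi}
For any $v\in\Pcal$ and any index $j$, the following hold:
\begin{itemize}
 \item[(i)] $0\le\phi_j(s)\le s^2$, and $\phi_j(s)=s^2$ if $s\in\II_j(v)$;
 \item[(ii)] $\lambda^2\phi_j(s)\le\phi_j(\lambda s)\le\lambda\phi_j(s)$ for all $\lambda\in[0,1]$;
 \item[(iii)] $\sqrt{\phi_j}$ is Lipschitz continuous with constant one.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) is clear from (\ref{eqn:phi}). The first inequality of (ii) holds because $\lambda\II_j(v)\subseteq\II_j(v)$, and the second because $\phi_j$ is convex with $\phi_j(0)=0$. For (iii), the continuous function $\sqrt{\phi_j(s)}$ equals $|s|$ on $\II_j(v)$. Beyond a finite endpoint $b$ of this interval it equals $\sqrt{2bs-b^2}$. The latter is zero if $b=0$, and otherwise its derivative has magnitude $|b|/\sqrt{2bs-b^2}\le1$.
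\end{proof}

\begin{lemma}\label{lem:state}
For any state $(u,\Jcal,v)$, the following hold:
\begin{itemize}
 \item[(i)] $\langle t_\Jcal,h_\Jcal\rangle\le0$. Further, $t_lv_l\ge0$ and $\phi_l(t_l)=0$ for each $l\in\Jcal$.
 \item[(ii)] For each $i\notin\Jcal$,
 \begin{equation}\label{eqn:basic}
  \|h_\Jcal\|^2+\sum_{j\in\Tcal\cup\{i\}}(t_j-u_j)^2\ \le\ \delta_{K+1}^2\,\|h\|^2.
 \end{equation}
 \item[(iii)] Let $\wh u$ agree with $u$ outside $\Tcal$, and for $j\in\Tcal$ let $\wh u_j$ be the point between $0$ and $u_j$ nearest to $t_j$. Then $\wh u\in\Pcal$, and for each $j\in\Tcal$,
 \[
  |u_j-\wh u_j|\le|u_j-t_j|\qquad\text{and}\qquad\phi_j(\wh u_j)\le\phi_j(t_j).
 \]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The optimality condition of (\ref{eqn:LS}) is $\langle t,w-v\rangle\le0$ for all feasible $w$. The three claims follow by taking $w=\pi_\Jcal u$, $w=v-v_l\e_l$, and $w=v+r\e_l$ with $r\in\II_l(v)$, respectively. (The first and the last appear in \cite[Proposition 4.5 and Lemma 3.1]{SM}.)

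(ii) The set $\Ucal:=\supp(u)\cup\{i\}$ contains $\supp(h)$ and has at most $K+1$ elements. Hence $(t-h)_\Ucal=(A^TA-I)_{\Ucal\Ucal}\,h_\Ucal$ has norm at most $\delta_{K+1}\|h\|$. By (i), $\|(t-h)_\Jcal\|\ge\|h_\Jcal\|$. Since $h_j=u_j$ for $j\notin\Jcal$, (\ref{eqn:basic}) follows.

(iii) We have $\wh u\in\Pcal$ by (\ref{eqn:shrink}). The first inequality holds since the projection onto an interval is nonexpansive. The second follows from Lemma~\ref{lem:phi}(ii), because $\wh u_j$ lies between $0$ and $t_j$.
\end{proof}

%----------------------------------------------------------------------
\section{Effective Sparsity of a Convex, CP Admissible Set}\label{sect:Lambda}

If the columns of $A$ were orthonormal, the entries already selected would be exact, and the correlation $t_i$ at a wrong index $i$ would vanish. The next definition measures how much these two quantities must be perturbed before a wrong index can be chosen.

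\begin{definition}\label{def:Lambda}
A \emph{configuration} is a triple $c=(u,v,i)$ with $u,v\in\Sigma_K\cap\Pcal$, $\supp(v)\subset\supp(u)$ and $i\notin\supp(u)$. For a configuration, write $\Jcal:=\supp(v)$, $\Tcal:=\supp(u)\setminus\Jcal$, $h:=u-v$, and
\[
 g(c):=\max_{j\in\Tcal}\phi_j(u_j;v),\qquad
 \tau(c):=\inf\{|s| \mid \phi_i(s;v)\ge g(c)\},\qquad
 R(c):=\frac{\|h\|^2}{\|h_\Jcal\|^2+\tau(c)^2}.
\]
We call $c$ \emph{blocked} if $g(c)=0$, and \emph{ordered} if $|v_l|\ge|u_j|$ for all $l\in\Jcal$ and $j\in\Tcal$.
\begin{itemize}
 \item[(i)] The \emph{effective sparsity} $\Lambda$ is the supremum of $R(c)$ over all configurations.
 \item[(ii)] $\Lo$ is the supremum of $R(c)$ over the ordered configurations.
 \item[(iii)] $\kappa\in[0,\infty]$ is the infimum of all $\kappa'\ge0$ such that every configuration satisfies
 \[
  \sum_{j\in\Tcal}d_j^2\le\kappa'\,\|h_\Jcal\|^2,\qquad\text{where } d_j:=\dist\big(u_j,\II_j(v)\big).
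 \]
\end{itemize}
\end{definition}

These constants depend only on $K$ and $\Pcal$. By Lemma~\ref{lem:phi}, $g(c)\le\tau(c)^2$, and the infimum defining $\tau(c)$ is attained when it is finite. The denominator of $R(c)$ is positive: if $h_\Jcal=0$, then $u_j\in\II_j(v)$ for $j\in\Tcal$, so that $g(c)>0$.

\begin{remark}
The selection step of the algorithm is a form of the Gauss--Southwell-$q$ rule of coordinate descent \cite{TY,NSLFK}. Bounding an error by the progress of one step, as $\Lambda$ does, is in the spirit of the proximal Polyak--\L ojasiewicz inequality \cite{KNS}. Below we also use a standard device from that literature: the largest gain is at least the average gain along a feasible direction.
\end{remark}

\begin{proposition}\label{prop:compare}
$K\le\Lo\le\Lambda\le\max(K,1+\kappa)$.
\end{proposition}

\begin{proof}
Let $u:=\eps_0\sum_{j\le K}\sigma_j\e_j$ with $\eps_0$ and $\sigma_j$ from (\ref{eqn:cube}). The configuration $(u,0,K+1)$ is ordered, with $g=\eps_0^2$, $\tau=\eps_0$ and $R=K$. For any configuration, (\ref{eqn:phi}) gives
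\begin{equation}\label{eqn:split}
 \|h\|^2=\|h_\Jcal\|^2+\sum_{j\in\Tcal}d_j^2+\sum_{j\in\Tcal}\phi_j(u_j).
\end{equation}
When $\kappa<\infty$, this is at most $(1+\kappa)\|h_\Jcal\|^2+K\tau(c)^2$.
\end{proof}

A solution of (\ref{eqn:LS}) may vanish at some selected indices. The next lemma allows for this.

\begin{lemma}\label{lem:test}
Let $\Jcal$ and $\Tcal$ be disjoint with $|\Jcal\cup\Tcal|\le K$, and let $i\notin\Jcal\cup\Tcal$. Let $w,v\in\Pcal$ satisfy $\supp(w)\subseteq\Jcal\cup\Tcal$ and $\supp(v)\subseteq\Jcal\cap\supp(w)$. The following hold:
\begin{itemize}
 \item[(i)] If $\kappa<\infty$, then $\sum_{j\in\Tcal}\dist(w_j,\II_j(v))^2\le\kappa\|(w-v)_\Jcal\|^2$.
 \item[(ii)] If $\Lambda<\infty$ and $s\in\R$ satisfies $\phi_j(w_j;v)\le\phi_i(s;v)$ for all $j\in\Tcal$, then
 \[
  \|w-v\|^2\le\Lambda\big(\|(w-v)_\Jcal\|^2+s^2\big).
 \]
\end{itemize}
\end{lemma}

\begin{proof}
Both claims are trivial if $w_\Tcal=0$, since $\Lambda\ge1$. Otherwise let $u:=\pi_{\supp(v)\cup\Tcal}\,w$. Then $(u,v,i)$ is a configuration, and in case (ii) it has $\tau\le|s|$. Hence both inequalities hold with $u$ in place of $w$. Passing from $u$ to $w$ leaves the entries in $\Tcal$ unchanged, and adds the same number $\|w-u\|^2$ to $\|u-v\|^2$ and to $\|(u-v)_\Jcal\|^2$. This preserves both inequalities.
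\end{proof}

\begin{lemma}\label{lem:contract}
Let $c=(u,v,i)$ be a configuration, and let $\eps\in(0,1]$ satisfy $v_l+\eps h_l\ne0$ for all $l\in\Jcal$, which excludes only finitely many $\eps$. Then $c_\eps:=(v+\eps h,v,i)$ is a configuration and $R(c_\eps)\ge\eps R(c)$. If $c$ is blocked, then $R(c_\eps)=R(c)$.
\end{lemma}

\begin{proof}
The vector $v+\eps h$ lies in $\Pcal$ and has the same support as $u$. By Lemma~\ref{lem:phi}(ii), $g(c_\eps)\le\eps g(c)$, and $\phi_i(s)\ge g(c)$ implies $\phi_i(\sqrt\eps\,s)\ge\eps g(c)$. Hence $\tau(c_\eps)^2\le\eps\,\tau(c)^2$. Since $h$ is replaced by $\eps h$, we get $R(c_\eps)\ge\eps R(c)$. If $c$ is blocked, then $\tau(c_\eps)=\tau(c)=0$ and the ratio is unchanged.
\end{proof}

We now bound $\kappa$, and thus $\Lambda$, on three classes of sets. A \emph{box} is a product of closed, possibly unbounded, intervals containing zero. A set function $f$ with values in $[0,\infty]$ is \emph{submodular} if $f(\Ucal\cup\Ucal')+f(\Ucal\cap\Ucal')\le f(\Ucal)+f(\Ucal')$ for all index sets $\Ucal,\Ucal'$. Given a box $\mathcal Q$ and such an $f$, consider
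\begin{equation}\label{eqn:polymatroid}
 \Pcal=\Big\{x\in\mathcal Q\ \Big|\ \sum_{j\in\Ucal}|x_j|\le f(\Ucal)\ \text{ for all }\Ucal\subseteq\{1,\ldots,N\}\Big\}.
\end{equation}
The choice $\mathcal Q=\R^N_+$ gives the polymatroids of Edmonds \cite{Ed}, and $f\equiv\infty$ gives the boxes. The choice $f\equiv1$ gives the $\ell_1$-ball, the simplex $\{x\ge0\mid\sum_jx_j\le1\}$, and their intersections with boxes.

\begin{proposition}\label{prop:kappa}
The following hold:
\begin{itemize}
 \item[(i)] If $\Pcal$ is a box, then $\kappa=0$.
 \item[(ii)] If $\Pcal$ has the form (\ref{eqn:polymatroid}), then $\kappa\le K-1$, and hence $\Lambda=K$.
 \item[(iii)] Let $\Pcal=\{x\mid Bx\le b\}$, where the magnitudes of any two nonzero entries in the same row of $B$ have ratio at most $\chi$. Then $\kappa\le\chi^2\lfloor K^2/4\rfloor$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a configuration and let $\Tcal':=\{j\in\Tcal\mid d_j>0\}$. On a box $\Tcal'$ is empty, which proves (i). For the other statements we may assume $\Tcal'\ne\emptyset$.

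(ii) The slack $\psi(\Ucal):=f(\Ucal)-\sum_{l\in\Ucal}|v_l|$ is nonnegative and submodular, hence subadditive. Let $j\in\Tcal'$. Since $v_j=0$ and $v+u_j\e_j\in\mathcal Q$, we have $d_j=|u_j|-\psi(\Ucal_j)$, where $\Ucal_j$ minimizes $\psi$ over the sets containing $j$. For $\Ucal:=\bigcup_{j\in\Tcal'}\Ucal_j$, the feasibility of $u$ and the subadditivity of $\psi$ yield
\[
 \sum_{j\in\Tcal'}|u_j|+\sum_{l\in\Ucal\cap\Jcal}|u_l|\ \le\ f(\Ucal)\ \le\ \sum_{j\in\Tcal'}\psi(\Ucal_j)+\sum_{l\in\Ucal\cap\Jcal}|v_l|.
\]
Therefore
\begin{equation}\label{eqn:l1}
 \sum_{j\in\Tcal}d_j\ \le\ \sum_{l\in\Jcal}|h_l|.
\end{equation}
As $|\Jcal|\le K-1$, this gives $\sum_{j\in\Tcal}d_j^2\le(K-1)\|h_\Jcal\|^2$. Proposition~\ref{prop:compare} then shows $\Lambda=K$.

(iii) Let $j\in\Tcal'$, and let $r$ be the endpoint of $\II_j(v)$ nearest to $u_j$. Some inequality $a^Tx\le\beta$ of the system is active at $v+r\e_j$ and has $a_j(u_j-r)>0$. The point $\pi_\Jcal u+u_j\e_j\in\Pcal$ also satisfies this inequality. Subtracting, we obtain
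\[
 |a_j|\,d_j\le-\langle a_\Jcal,h_\Jcal\rangle\le\chi\,|a_j|\sqrt{|\Jcal|}\,\|h_\Jcal\|.
\]
Hence $\sum_{j\in\Tcal}d_j^2\le\chi^2|\Jcal||\Tcal|\,\|h_\Jcal\|^2$, and $|\Jcal||\Tcal|\le\lfloor K^2/4\rfloor$.
\end{proof}

%----------------------------------------------------------------------
\section{Uniform Recovery Conditions in Terms of the Effective Sparsity}\label{sect:main}

\subsection{Two-Sided Bounds on the Restricted Isometry Threshold}

We first turn a configuration into a matrix that violates condition $\HH$. As in the unconstrained examples of \cite{Mo,KWS}, the matrix is square, and only its Gram matrix matters.

\begin{lemma}\label{lem:construct}
Let $c=(u,v,i)$ be a configuration with $R:=R(c)>2$. Then there exists $A\in\R^{N\times N}$ with unit columns and $\delta_{K+1}(A)\le1/\sqrt{R-1}$ such that the following hold:
\begin{itemize}
 \item[(i)] Condition $\HH$ fails.
 \item[(ii)] The exact support recovery of $u$ fails, provided that
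 \begin{equation}\label{eqn:reach}
  |u_j|<\Big(1-\sqrt{\tfrac{K-1}{R-1}}\Big)\,|v_l|\qquad\text{for all }j\in\Tcal,\ l\in\Jcal.
 \end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Choose $s$ with $|s|=\tau(c)$ and $\phi_i(s;v)\ge g(c)$. Define
\[
 p:=s\e_i-\pi_\Jcal h,\qquad q:=\pi_\Tcal u,\qquad E:=\frac{pq^T+qp^T}{\|q\|^2}.
\]
The vectors $p$ and $q$ have disjoint supports, so $E$ has zero diagonal and $\|E\|=\|p\|/\|q\|$. Since $R\|p\|^2=\|h\|^2\le\|p\|^2+\|q\|^2$, we have $\|E\|\le1/\sqrt{R-1}<1$. Thus $A:=(I+E)^{1/2}$ is invertible, has unit columns, and satisfies $\delta_{K+1}(A)\le1/\sqrt{R-1}$.

(i) From $h=\pi_\Jcal h+q$, $q^Th=\|q\|^2$ and $p^Th=-\|h_\Jcal\|^2$, we get
\[
 t:=A^TAh=s\e_i+(1-\beta)q,\qquad\text{where }\beta:=\|h_\Jcal\|^2/\|q\|^2\in[0,1).
\]
As $t_\Jcal=0$, the vector $v$ is the unique solution of (\ref{eqn:LS}) with $y=Au$, and $(u,\Jcal,v)$ is a state. By Lemma~\ref{lem:phi}(ii),
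\begin{equation}\label{eqn:fail}
 \phi_j(t_j;v)\le\phi_j(u_j;v)\le g(c)\le\phi_i(t_i;v)\qquad\text{for all }j\in\Tcal.
\end{equation}
Hence condition $\HH$ fails.

(ii) For $\Jcal'\subset\Jcal$, let $v':=\pi_{\Jcal'}v\in\Pcal$ and $w:=v-v'\ne0$. Then
\[
 t':=A^TA(u-v')=t+w+Ew,
\]
where $Ew$ is a multiple of $q$. Hence $t'_\Jcal=w_\Jcal$. In particular $t'_{\Jcal'}=0$, so $v'$ is the unique solution of (\ref{eqn:LS}) for $\Jcal'$, and the indices in $\Jcal'$ have zero gain at $v'$. For $l\in\Jcal\setminus\Jcal'$ we have $t'_l=v_l\in\II_l(v')$, so the largest gain on $\Jcal\setminus\Jcal'$ is $\|w\|_\infty^2$. For $j\in\Tcal$, (\ref{eqn:reach}) gives
\[
 |t'_j|\le|u_j|+\|E\|\sqrt{K-1}\,\|w\|_\infty<\|w\|_\infty.
\]
Therefore the index selected at $v'$ lies in $\Jcal\setminus\Jcal'$ or outside $\supp(u)$.

By induction, a run either selects an index outside $\supp(u)$ or arrives at $(\Jcal,v)$. In the latter case, (\ref{eqn:fail}) and $t_\Jcal=0$ show that some index outside $\supp(u)$ has the largest gain. Indices are never removed, so the exact support recovery fails.
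\end{proof}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Let $\Pcal$ be an irreducible, closed, convex and CP admissible set with effective sparsity $\Lambda\in[K,\infty]$. Then
\[
 \frac1{\sqrt{\Lambda+1}}\ \le\ \ThH\ \le\ \frac1{\sqrt{\Lambda-1}}.
\]
In particular, if $A$ has unit columns and $\delta_{K+1}(A)<1/\sqrt{\Lambda+1}$, then condition $\HH$ holds, and constrained matching pursuit recovers every $u\in\Sigma_K\cap\Pcal$ in $|\supp(u)|$ steps.
\end{theorem}

\begin{proof}
The upper bound is trivial if $\Lambda=2$. Otherwise it follows by applying Lemma~\ref{lem:construct}(i) to configurations with $R(c)\to\Lambda$.

For the lower bound, let $\Lambda<\infty$ and suppose that $A$ violates condition $\HH$. Then there are a state $(u,\Jcal,v)$ and an index $i\notin\supp(u)$ such that
\begin{equation}\label{eqn:violation}
 \phi_j(t_j)\le\phi_i(t_i)\qquad\text{for all }j\in\Tcal.
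\end{equation}
The vector $\wh u$ of Lemma~\ref{lem:state}(iii) satisfies $\phi_j(\wh u_j)\le\phi_i(t_i)$ on $\Tcal$. Thus Lemma~\ref{lem:test}(ii) applies with $w=\wh u$ and $s=t_i$. Together with the Cauchy--Schwarz inequality and (\ref{eqn:basic}), it gives
\begin{align*}
 \|h\|\le\|\wh u-v\|+\|u-\wh u\|
 &\le\sqrt\Lambda\,\big(\|h_\Jcal\|^2+t_i^2\big)^{1/2}+\|(t-u)_\Tcal\|\\
 &\le\sqrt{\Lambda+1}\,\big(\|h_\Jcal\|^2+t_i^2+\|(t-u)_\Tcal\|^2\big)^{1/2}\\
 &\le\sqrt{\Lambda+1}\;\delta_{K+1}\,\|h\|.
\end{align*}
Since $h\ne0$, we conclude that $\delta_{K+1}\ge1/\sqrt{\Lambda+1}$.
\end{proof}

\subsection{A Sufficient Condition in Terms of Set Dependent Constants}

The theorem of Shen and Mousavi is stated for two constants adapted to $\Pcal$ \cite[Definition 6.1]{SM}. We write $\alpha\in(0,1)$ for their $1-\delta_{K,\Pcal}$ and $\theta>0$ for their $\theta_{K,\Pcal}$. The defining properties are that, for all $u,v\in\Sigma_K\cap\Pcal$ with $\supp(v)\subset\supp(u)$,
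\begin{itemize}
 \item[(RI)] $\alpha\|u-v\|^2\le\|A(u-v)\|^2$;
 \item[(RO)] $\sigma\langle A(u-v),A_{\bullet j}\rangle\le\theta\|u-v\|$ whenever $j\notin\supp(u)$, $\sigma\in\{\pm1\}$ and $\sigma\e_j\in\cone(\Pcal)$.
\end{itemize}

\begin{theorem}\label{thm:RIRO}
Let $\Lambda<\infty$ and $\omega:=\min(2\sqrt\kappa,\sqrt\Lambda)$. If {\rm(RI)} and {\rm(RO)} hold with
\begin{equation}\label{eqn:RIRO}
 \alpha>\sqrt K\,\theta\,(1+\omega/\alpha),
\end{equation}
then condition $\HH$ holds. In particular, $\alpha>\sqrt K\,\theta$ suffices on every box.
\end{theorem}

\begin{remark}
We compare these results with \cite[Theorem 6.1]{SM}, which has two hypotheses. Both are imposed on all $u,v\in\Pcal$ with $\supp(v)\subset\supp(u)$.
\begin{itemize}
 \item[(a)] Hypothesis C1 requires, among other things, that $\II_j(v)\ne\{0\}$ for $j\in\supp(u)\setminus\supp(v)$. It fails on the simplex and the $\ell_1$-ball at $v=\e_1$ and $u=(\e_1+\e_2)/2$. Theorems~\ref{thm:main} and \ref{thm:RIRO} need only $\Lambda<\infty$, and by Theorem~\ref{thm:main} this requirement cannot be dropped.
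 \item[(b)] Hypothesis C2 reads $\alpha\sqrt\mu>\sqrt K\theta$. Here $\mu$ is the minimum of $1$ and the ratios $b/t_j$, taken over those $j\in\supp(u)\setminus\supp(v)$ for which $t_j=\langle A(u-v),A_{\bullet j}\rangle$ lies beyond a nonzero endpoint $b$ of $\II_j(v)$. On $[0,1]\times\R^{N-1}_+$, $t_1$ is unbounded above whenever $\langle A_{\bullet1},A_{\bullet2}\rangle\ne0$, so C2 fails. Theorem~\ref{thm:RIRO} replaces $\mu$ by $1$ on all boxes, and it contains the cone case \cite[Corollary 6.1]{SM}. On other sets we do not claim that C1 and C2 imply (\ref{eqn:RIRO}).
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:RIRO}]
Suppose that (\ref{eqn:violation}) holds for a state $(u,\Jcal,v)$ and some $i\notin\supp(u)$, and let $n:=\|h\|>0$. Put $s:=t_i$ if $\phi_i(t_i)>0$, and $s:=0$ otherwise. In the first case $\II_i(v)$ contains a nonzero number with the sign of $t_i$, so $\sgn(t_i)\e_i\in\cone(\Pcal)$ and (RO) applies. In both cases,
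\begin{equation}\label{eqn:s}
 |s|\le\theta n\qquad\text{and}\qquad\phi_j(t_j)\le\phi_i(s)\le\theta^2n^2\quad\text{for all }j\in\Tcal.
\end{equation}

$\bullet$ Step 1: bounds on $t_\Tcal$. We claim that
\begin{equation}\label{eqn:tT}
 \langle t_\Tcal,u_\Tcal\rangle\ge\alpha n^2,\qquad\text{and}\qquad\sgn(u_j)\,t_j\le|u_j|+\theta n\quad\text{for all }j\in\Tcal.
\end{equation}
The first inequality follows from $\langle t,h\rangle=\|Ah\|^2$, Lemma~\ref{lem:state}(i) and (RI). For the second, note that $t_j=u_j+\langle A(h-u_j\e_j),A_{\bullet j}\rangle$. Choose $r\ne0$ with $r\e_i\in\Pcal$, apply (RO) at the index $j$ to the pair $\big((1-\eps)(u-u_j\e_j)+\eps r\e_i,\ v\big)$, and let $\eps\downarrow0$.

$\bullet$ Step 2: the selected entries. Let $\Dcal:=\{l\in\Jcal\mid v_lh_l<0\}$. By Lemma~\ref{lem:state}(i), $t_lh_l\le0$ on $\Dcal$, so $\langle Ah,A\pi_\Dcal h\rangle\le0$. Therefore
\[
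 \alpha\|h_\Dcal\|^2\le\|A\pi_\Dcal h\|^2\le\sum_{l\in\Dcal}|h_l|\sgn(v_l)\langle A\pi_{\Dcal^c}h,A_{\bullet l}\rangle\le\theta n\sqrt{K-1}\,\|h_\Dcal\|.
\]
The first inequality is the limit, as $\eps\downarrow0$, of (RI) for the pair $(\pi_\Dcal u+\eps u_j\e_j,\ \pi_\Dcal v)$ with $j\in\Tcal$. The last one uses (RO) for the pair $(\pi_{\Dcal^c}u,\ \pi_{\Dcal^c}v)$. Thus $\|h_\Dcal\|\le\sqrt{K-1}\,\theta n/\alpha$.

For $l\in\Jcal\setminus\Dcal$, the number $v_l$ lies between $0$ and $u_l$. By (\ref{eqn:shrink}), replacing these entries of $u$, or of $\wh u$, by those of $v$ produces a vector $w\in\Pcal$ with $\supp(v)\subseteq\supp(w)$ and $\|(w-v)_\Jcal\|=\|h_\Dcal\|$.

$\bullet$ Step 3: the case $\omega=2\sqrt\kappa$. For $j\in\Tcal$, let $r_j$ be the point of $\II_j(v)$ nearest to $u_j$; it lies between $0$ and $u_j$. Lemma~\ref{lem:test}(i), applied to the vector $w$ obtained from $u$, gives $\|u_\Tcal-r_\Tcal\|\le\sqrt{\kappa K}\,\theta n/\alpha$. Since $\sqrt K\theta<1$, (\ref{eqn:tT}) yields
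\[
 \langle t_\Tcal,r_\Tcal\rangle\ge\alpha n^2-(1+\sqrt K\theta)\,n\,\|u_\Tcal-r_\Tcal\|\ge\lambda n^2,\qquad\text{where }\lambda:=\alpha-\omega\sqrt K\theta/\alpha.
\]
By (\ref{eqn:RIRO}), $\sqrt K\theta<\lambda<1$. Hence $\lambda r_j\in\II_j(v)$, and (\ref{eqn:s}) leads to the contradiction
\[
 K\theta^2n^2\ge\sum_{j\in\Tcal}\phi_j(t_j)\ge2\lambda\langle t_\Tcal,r_\Tcal\rangle-\lambda^2\|r_\Tcal\|^2\ge\lambda^2n^2.
\]

$\bullet$ Step 4: the case $\omega=\sqrt\Lambda$. Lemma~\ref{lem:test}(ii), applied to the vector $w$ obtained from $\wh u$, gives
\[
 \|\wh u_\Tcal\|^2\le\Lambda(\|h_\Dcal\|^2+s^2)\le\Lambda K\theta^2n^2/\alpha^2.
\]
For each $j\in\Tcal$, either $\wh u_j=u_j$ or $\sgn(u_j)t_j\le|\wh u_j|$. In view of (\ref{eqn:tT}), $\sgn(u_j)t_j\le|\wh u_j|+\theta n$ in both cases. Consequently,
\[
 \alpha n^2\le\langle t_\Tcal,u_\Tcal\rangle\le n\|\wh u_\Tcal\|+\sqrt K\theta n^2\le\sqrt K\theta\,(1+\omega/\alpha)\,n^2,
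\]
contrary to (\ref{eqn:RIRO}). Finally, $\omega=0$ on a box by Proposition~\ref{prop:kappa}(i).
\end{proof}

%----------------------------------------------------------------------
\section{Exact Thresholds on Boxes, Simplices, $\ell_1$-Balls and Polymatroids}\label{sect:exact}

When $\kappa\le K-1$, the gap in Theorem~\ref{thm:main} can be closed. Recall the constant $C_K\le1/\sqrt K$ from (\ref{eqn:CK}). In the next proof, the test vector of Case 2 and the extremal Gram matrix are adapted from the unconstrained analysis of Kim, Wang and Shim \cite{KWS}.

\begin{theorem}\label{thm:exact}
For every irreducible, closed, convex and CP admissible set $\Pcal$,
\[
 \min\Big(C_K,\ \frac1{\sqrt{1+\kappa}}\Big)\ \le\ \ThH\ \le\ \ThR\ \le\ C_K.
\]
\end{theorem}

\begin{proof}
For the first inequality, let $\kappa<\infty$, and suppose that (\ref{eqn:violation}) holds for a state $(u,\Jcal,v)$ and some $i\notin\supp(u)$. Then $\phi_j(t_j)\le t_i^2$ on $\Tcal$. There are two cases.

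$\bullet$ Case 1: $\Jcal\ne\emptyset$. Let $L:=\max(K,1+\kappa)$, so that $|\Tcal|\le L-1$. By Lemma~\ref{lem:phi}(iii) and the Cauchy--Schwarz inequality, each $j\in\Tcal$ satisfies
\[
 \phi_j(u_j)\le\big(|t_i|+|t_j-u_j|\big)^2\le\frac{L}{L-1}\,t_i^2+L\,(t_j-u_j)^2.
\]
The identity (\ref{eqn:split}) also holds for states. Combining it with Lemma~\ref{lem:test}(i) and (\ref{eqn:basic}), we obtain
\[
 \|h\|^2\le(1+\kappa)\|h_\Jcal\|^2+L\,t_i^2+L\,\|(t-u)_\Tcal\|^2\le L\,\delta_{K+1}^2\|h\|^2.
\]
Hence $\delta_{K+1}\ge1/\sqrt L\ge\min(C_K,1/\sqrt{1+\kappa})$.

$\bullet$ Case 2: $\Jcal=\emptyset$. Then $v=0$. Let $x:=u/\|u\|$, $\rho:=\|Ax\|^2$ and $\lambda:=\min(\rho,1)$. Since $\lambda u_j\in\II_j(0)$,
\[
 Kt_i^2\ge\sum_{j\in\Tcal}(2\lambda u_jt_j-\lambda^2u_j^2)=(2\lambda\rho-\lambda^2)\|u\|^2\ge\lambda^2\|u\|^2.
\]
If $\rho\ge1$, then (\ref{eqn:basic}) gives $\delta_{K+1}\ge1/\sqrt K\ge C_K$. If $\rho<1$, then $|\langle Ax,A_{\bullet i}\rangle|\ge\rho/\sqrt K$. Let $\eta:=\min(1,\sqrt K/2)$, and apply the lower isometry bound to $x\pm\eta\e_i$, with the sign that makes the cross term nonpositive. This gives
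\[
 (1-\delta_{K+1})(1+\eta^2)\le\rho\Big(1-\frac{2\eta}{\sqrt K}\Big)+\eta^2\le1+\eta^2-\frac{2\eta}{\sqrt K}.
\]
Hence $\delta_{K+1}\ge2\eta/\big(\sqrt K(1+\eta^2)\big)=C_K$. This proves the first inequality.

For the last inequality, we may change the signs of coordinates, and of the corresponding columns, so that all $\sigma_j=1$ in (\ref{eqn:cube}). Let $a:=\max(4-K,0)/(4+K)$. Let $E$ be the symmetric $N\times N$ matrix with
\[
 E_{jl}=-\frac a{K-1}\quad(j,l\le K,\ j\ne l),\qquad E_{j,K+1}=E_{K+1,j}=\frac{1-a}K\quad(j\le K),
\]
and all other entries zero. Its eigenvalues are among $0$, $a/(K-1)$ and $\frac12\big(-a\pm\sqrt{a^2+4(1-a)^2/K}\big)$. The square root equals $1$ for $K\le4$, and $2/\sqrt K$ for $K\ge4$. Hence $\|E\|\le C_K<1$, and $A:=(I+E)^{1/2}$ has unit columns and $\delta_{K+1}(A)\le C_K$.

For $u:=\eps_0(\e_1+\cdots+\e_K)$, we have $A^TAu=(1-a)\eps_0(\e_1+\cdots+\e_{K+1})$. By (\ref{eqn:shrink}) and (\ref{eqn:cube}), the indices $1,\ldots,K+1$ all attain the largest gain $(1-a)^2\eps_0^2$ at $v=0$. The wrong index $K+1$ can thus be selected, and $\ThR\le C_K$.
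\end{proof}

Combining this theorem with Proposition~\ref{prop:kappa}(ii) gives the exact threshold.

\begin{corollary}\label{coro:polymatroid}
Let $\Pcal$ be an irreducible set of the form (\ref{eqn:polymatroid}), for example $\R^N_+$, a box, a simplex, an $\ell_1$-ball or a polymatroid. Then $\ThH=\ThR=C_K$. That is, $\delta_{K+1}<C_K$ guarantees the exact vector recovery on $\Sigma_K\cap\Pcal$, and no larger constant does.
\end{corollary}

%----------------------------------------------------------------------
\section{Necessary and Sufficient Conditions for a Positive Recovery Threshold}\label{sect:rec}

Condition $\HH$ concerns all states, including those that no run visits. The upper bound of Theorem~\ref{thm:main} therefore does not automatically apply to $\ThR$. This section studies $\ThR$ itself.

\subsection{Characterization by Ordered Configurations}

\begin{theorem}\label{thm:rec}
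For every irreducible, closed, convex and CP admissible set $\Pcal$,
\[
 \frac1{80\,\Lo}\ \le\ \ThR\ \le\ \frac3{\sqrt{\Lo}}.
\]
Consequently, all matrices with sufficiently small $\delta_{K+1}$ achieve the exact vector recovery on $\Sigma_K\cap\Pcal$ if and only if $\Lo<\infty$.
\end{theorem}

\begin{proof}
``Upper bound''. If $\Lo\le8K$, then $\ThR\le1/\sqrt K\le3/\sqrt{\Lo}$ by Theorem~\ref{thm:exact}. Otherwise, let $c$ be an ordered configuration with $R:=R(c)>8K$. For $\eps<1/2$ close enough to $1/2$, Lemma~\ref{lem:contract} gives a configuration $c_\eps$ with $R(c_\eps)\ge\eps R>4K$. The factor in (\ref{eqn:reach}) for $c_\eps$ then exceeds $1/2$. Since $c$ is ordered, $c_\eps$ satisfies (\ref{eqn:reach}). Applying Lemma~\ref{lem:construct}(ii) and letting $\eps\uparrow1/2$, we get $\ThR\le(R/2-1)^{-1/2}\le3/\sqrt R$. Now let $R\to\Lo$.

``Lower bound''. Let $\Lo<\infty$, $\gamma:=1/(20\Lo)\le1/40$ and $\delta_{K+1}\le\gamma/4$. We prove the following claim: if a state $(u,\Jcal,v)$ satisfies
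\begin{equation}\label{eqn:invariant}
 |u_l|\ge\gamma\|u_\Tcal\|\qquad\text{for all }l\in\Jcal,
\end{equation}
then every index $i$ of largest gain lies in $\Tcal$ and satisfies $|u_i|\ge\gamma\|u_\Tcal\|$. Condition (\ref{eqn:invariant}) is vacuous at the start of a run, and $\|u_\Tcal\|$ decreases when an index moves from $\Tcal$ to $\Jcal$. Hence the claim implies the exact recovery by induction.

Let $n:=\|u_\Tcal\|>0$, and suppose that the claim fails. Then some index $i\notin\Jcal$ of largest gain has $|u_i|<\gamma n$. Indeed, if an index of $\Jcal$ has the largest gain, then all gains vanish by Lemma~\ref{lem:state}(i), and any $i\notin\supp(u)$ will do.

By (\ref{eqn:basic}), $\|h\|\le n+\delta_{K+1}\|h\|$. Thus $\|h\|\le2n$, and the left side of (\ref{eqn:basic}) is at most $(\gamma n/2)^2$. In view of (\ref{eqn:invariant}), each $v_l$ with $l\in\Jcal$ then has the sign of $u_l$ and satisfies $|v_l|\ge\gamma n/2$.

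Let $u'\in\Pcal$ be the vector $\wh u$ of Lemma~\ref{lem:state}(iii) with its $i$th entry set to zero. Then
\[
 \|u'_\Tcal\|\ge n-\|(t-u)_\Tcal\|-|u_i|\ge n-\tfrac32\gamma n\ge\tfrac12n.
\]
Hence $c:=(u',v,i)$ is a configuration with $\supp(v)=\Jcal$. Since $i$ has the largest gain, Lemma~\ref{lem:state}(iii) gives $\tau(c)\le|t_i|$. Therefore
\[
 \big(\|h_\Jcal\|^2+\tau(c)^2\big)^{1/2}\le\big(\|h_\Jcal\|^2+(t_i-u_i)^2\big)^{1/2}+|u_i|\le\tfrac32\gamma n,
\]
and so $R(c)\ge1/(9\gamma^2)$.

Take $\eps:=\gamma/2$. Since $u'_l=u_l$ and $v_l$ have the same sign on $\Jcal$, $c_\eps$ is a configuration. It is ordered, because $\eps|u'_j|\le\gamma n/2\le|v_l|$ for $j\in\Tcal$ and $l\in\Jcal$. Lemma~\ref{lem:contract} now yields $\Lo\ge R(c_\eps)\ge1/(18\gamma)>\Lo$, a contradiction.
\end{proof}

\subsection{Blocked Configurations and Examples}

Blocked configurations give sharper bounds, because contracting them does not change their ratio.

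\begin{proposition}\label{prop:blocked}
The following hold:
\begin{itemize}
 \item[(i)] $\ThR\le1/\sqrt{R(c)-1}$ for every blocked configuration $c$.
 \item[(ii)] Let $\Pcal$ be invariant under permutations of the coordinates. Suppose also that $\Pcal\subseteq\R^N_+$, or that $\Pcal$ is invariant under sign changes of the coordinates. Then
 \[
  1/\sqrt{\Lambda+1}\le\ThR\le1/\sqrt{\Lambda-1}.
 \]
\end{itemize}
\end{proposition}

\begin{proof}
(i) A blocked configuration has $\tau(c)=0$, and so $R(c)>1$. If $R(c)\le K$, the bound follows from Theorem~\ref{thm:exact}. If $R(c)>K$, then for small $\eps>0$ the configuration $c_\eps$ has $R(c_\eps)=R(c)$ and satisfies (\ref{eqn:reach}). Thus Lemma~\ref{lem:construct}(ii) applies.

(ii) The lower bound follows from Theorem~\ref{thm:main}. In any configuration, the intervals $\II_j(v)$ with $j\notin\Jcal$ coincide. They have the form $[0,b]$ in the first case and $[-b,b]$ in the second, with $b\in[0,\infty]$. If $b>0$, the common function $\phi_j$ is strictly increasing on $\R_+$, and it is even in the second case. Then $\tau(c)=\|u_\Tcal\|_\infty$, and so $R(c)\le K$. Hence every configuration with $R(c)>K$ is blocked. The upper bound follows from (i) if $\Lambda>K$, and from Theorem~\ref{thm:exact} if $\Lambda=K$.
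\end{proof}

\begin{example}[Weighted $\ell_1$-balls]
Let $\Pcal=\{x\mid\sum_jw_j|x_j|\le1\}$ with $w_1\ge\cdots\ge w_N>0$, and let
\[
 W:=(w_1^2+\cdots+w_{K-1}^2)/w_N^2\ \ge\ K-1.
\]
Inequality (\ref{eqn:l1}) in the variables $w_jx_j$ reads $\sum_{j\in\Tcal}w_jd_j\le\sum_{l\in\Jcal}w_l|h_l|$, and hence $\kappa\le W$. Conversely, let $\Jcal:=\{1,\ldots,K-1\}$, $v:=\pi_\Jcal w/\|w_\Jcal\|^2$ and $u:=v/2+\e_N/(2w_N)$. The configuration $(u,v,K)$ is blocked and has $R=1+W$. Thus $\Lambda=1+W$. For $K\ge4$, Theorem~\ref{thm:exact} and Proposition~\ref{prop:blocked} give
\begin{equation}\label{eqn:W}
 1/\sqrt{W+1}\ \le\ \ThH\ \le\ \ThR\ \le\ 1/\sqrt W.
\end{equation}
\end{example}

\begin{example}[Polyhedra and packing constraints]
By Proposition~\ref{prop:kappa}(iii) and Theorem~\ref{thm:exact}, both thresholds are positive on every irreducible, CP admissible polyhedron. Now let $K\ge4$ and $W:=\lfloor K^2/4\rfloor$. If $\Pcal=\{x\ge0\mid Bx\le b\}$ with a $0$--$1$ matrix $B$ and $b>0$, the same results give $\ThH\ge1/\sqrt{W+1}$, whatever the number of constraints.

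This bound is nearly attained. Let $k:=\lfloor K/2\rfloor$, and take the constraints $x_1+\cdots+x_k+x_j\le1$ for all $j>k$. Put $v:=(\e_1+\cdots+\e_k)/k$ and $u:=(v+\e_{k+1}+\cdots+\e_K)/2$. The configuration $(u,v,K+1)$ is blocked, with $R=1+k(K-k)=1+W$. Hence (\ref{eqn:W}) holds on this set, and its recovery threshold is asymptotic to $2/K$. The submodularity in Corollary~\ref{coro:polymatroid} therefore cannot be omitted.
\end{example}

\begin{example}[Sets with curved boundary]
Let $\Pcal$ be the unit $\ell_p$-ball with $1<p<\infty$. For $\eps\in(0,1)$, put $v:=\e_1$ and $u:=(1-\eps^p)^{1/p}\e_1+\eps\e_2$. The configuration $(u,v,3)$ is blocked and has $|h_1|\le\eps^p$, so that $R\ge\eps^{2-2p}\to\infty$ as $\eps\downarrow0$. Hence $\ThR=0$: no positive bound on $\delta_{K+1}$ guarantees recovery on this set.

Curvature alone does not cause this failure. Let $\Pcal$ be the sum of $[-1,1]^N$ and the unit $\ell_2$-ball. In every configuration, $[-1,1]\subseteq\II_j(v)$ and $|u_j|\le2$ for $j\in\Tcal$. Taking $r=u_j/2$ in (\ref{eqn:phi}) gives $\phi_j(u_j)\ge\frac34u_j^2$. Therefore $\Lambda\le4K/3$, and both thresholds are at least $1/\sqrt{4K/3+1}$.
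\end{example}

%----------------------------------------------------------------------
\section{Conclusions}\label{sect:conclusion}

On every irreducible, closed, convex and CP admissible set, the effective sparsity $\Lambda$ determines $\ThH^{-2}$ up to an additive error of one. On boxes, simplices, $\ell_1$-balls and polymatroids, constrained matching pursuit has exactly the recovery threshold of the unconstrained problem. In general, its recovery threshold is positive precisely when $\Lo$ is finite. Two quantitative questions remain open for general sets: the exact value of $\ThH^{-2}$ in $[\Lambda-1,\Lambda+1]$, and a geometric description of $\ThR$ up to a constant factor.

\begin{thebibliography}{99}

\bibitem{BEZ} A.~M. Bruckstein, M. Elad, and M. Zibulevsky. On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. {\it IEEE Trans. Inform. Theory}, 54:4813--4820, 2008.

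\bibitem{DW} M.~A. Davenport and M.~B. Wakin. Analysis of orthogonal matching pursuit using the restricted isometry property. {\it IEEE Trans. Inform. Theory}, 56:4395--4401, 2010.

\bibitem{Ed} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In {\it Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{FR} S. Foucart and H. Rauhut. {\it A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{KNS} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. arXiv:1608.04636, 2016.

\bibitem{KWS} J. Kim, J. Wang, and B. Shim. On the fundamental recovery limit of orthogonal least squares. arXiv:1910.10976, 2019.

\bibitem{MZ} S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. {\it IEEE Trans. Signal Process.}, 41:3397--3415, 1993.

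\bibitem{Mo} Q. Mo. A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708, 2015.

\bibitem{MS} Q. Mo and Y. Shen. A remark on the restricted isometry property in orthogonal matching pursuit. {\it IEEE Trans. Inform. Theory}, 58:3654--3656, 2012.

\bibitem{NSID} T.~T. Nguyen, C. Soussen, J. Idier, and E.-H. Djermoune. Sign preservation analysis of orthogonal greedy algorithms. HAL preprint hal-01971697, 2019.

\bibitem{NSLFK} J. Nutini, M. Schmidt, I.~H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss--Southwell rule than random selection. arXiv:1506.00552, 2015.

\bibitem{PRK} Y.~C. Pati, R. Rezaiifar, and P.~S. Krishnaprasad. Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition. In {\it Proc. 27th Asilomar Conference on Signals, Systems and Computers}, 1993.

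\bibitem{SM} J. Shen and S. Mousavi. Exact support and vector recovery of constrained sparse vectors via constrained matching pursuit. arXiv:1903.07236, 2019 (version of March 2020).

\bibitem{TY} P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. {\it Math. Program.}, 117:387--423, 2009.

\bibitem{WZWTM} J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo. A sharp condition for exact support recovery with orthogonal matching pursuit. arXiv:1512.07248, 2015.

\end{thebibliography}

\end{document}
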